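\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\NM}{\mathcal{N}}
\newcommand{\ii}{\mathrm{i}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}

\title{Random Fourier Features Are the Optimally Bounded Unbiased Feature Map for the RBF Kernel in High Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The out-of-sample bound of Wang (2019) for kernel ridge regression with random feature mapping asks only that the features be unbiased and satisfy $\psi^2\le b$. The bound is proportional to $b$, and one kernel has many feature maps, so we ask how small $b$ can be made. For the radial basis function (RBF) kernel, random Fourier features have $b=2$. We prove that this value can be improved in every fixed dimension, but that the optimal value tends to $2$ as the dimension grows. The optimizer is unique in the limit: the features of any map with $b\to2$ are locally cosine waves. Even among unbounded maps, random Fourier features asymptotically minimize every even moment, and they minimize the variance of the kernel estimate at every distance. The comparison is with all real unbiased feature maps, with no Fourier structure, smoothness, or invariance assumed.
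\end{abstract}

\section{Introduction}\label{sec:intro}

Kernel ridge regression (KRR) fits a nonlinear predictor to samples $(x_1,y_1),\dots,(x_n,y_n)\in\R^d\times\R$ by solving a linear system in the $n\times n$ kernel matrix $K$. Random feature mapping (RFM), due to \citet{rahimi2007}, replaces $K$ by the Gram matrix of $s$ random features. The resulting method, RFM-KRR, is much cheaper when $s\ll n$.

\citet{wang2019} studied how far the RFM-KRR prediction $\tilde f_\lambda$ is from the KRR prediction $f_\lambda$ at a test sample $x'$. The only hypothesis on the feature map $\psi$ is that it is unbiased and that $\psi^2\le b$. The bound, stated with failure probability $\delta$, is
\begin{equation}\label{eq:wang}
\E\big[(\tilde f_\lambda(x')-f_\lambda(x'))^2\big]
\le\frac{4b}{s}\,\big\|K^{1/2}(K+n\lambda I_n)^{-1}y\big\|^2
\qquad\text{for }\ \lambda\ge 2b\sqrt{\frac{\log(s/\delta)}{n}} .
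\end{equation}
The feature map enters \eqref{eq:wang} through $b$ alone. A smaller $b$ improves both the error bound and the range of $\lambda$.

The constant $b$ is not determined by the kernel, because we are free to choose the feature map. This raises a question: \emph{what is the smallest $b$ that a given kernel allows, and which feature maps attain it?} A kernel with unit diagonal needs $b\ge1$. Of the three kernels used by \citet{wang2019}, the angular similarity kernel and the Laplace kernel both allow $b=1$. The remaining one is the RBF kernel, for which the standard map has $b=2$. We show that $2$ is the best dimension-free constant, and we identify the maps that attain it.

The remainder of this section gives background, earlier work, and a summary. Section~\ref{sec:notation} fixes notation, which is collected in Table~\ref{tab:notation}, and Section~\ref{sec:main} states the theorems. Sections~\ref{sec:lower} and~\ref{sec:upper} prove the lower and upper bounds on $b$. Section~\ref{sec:unique} proves uniqueness, and Section~\ref{sec:moment} treats moments and variance.

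\begin{table}[t]
\centering\small
\caption{Recurring symbols.}\label{tab:notation}
\begin{tabular}{cl}
\hline
Symbol & Meaning\\
\hline
$\kappa$ & RBF kernel on $\R^d$\\
$\psi(x;v)$ & a real random feature with random parameter $v$\\
$\psi_{\rm F}$ & the random Fourier feature\\
$b_d$ & infimum of $b$ over unbiased maps on $\R^d$ with $\psi^2\le b$\\
$\nu$, $g$ & gradient direction of $\psi$ at a point, and $\psi$ along that direction\\
$L$, $P_t$ & Ornstein--Uhlenbeck generator and semigroup\\
\hline
\end{tabular}
\end{table}

\subsection{Bounded RFM}

The sign of a random projection is a feature for the angular similarity kernel \citep{tropp2015}. A product of independent $\pm1$ telegraph signals, one per coordinate, is a feature for the Laplace kernel. Both have $b=1$. For the RBF kernel $\kappa(x,x')=\exp(-\|x-x'\|^2/2)$, the random Fourier feature is
\[
\psi_{\rm F}(x)=\sqrt2\cos(w^Tx+\vartheta),\qquad w\sim\NM(0,I_d),\quad \vartheta\sim\mathrm{Unif}[0,2\pi].
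\]
It has $b=2$. Averaging over $\vartheta$ and then over $w$ gives, for $\|x-x'\|=r$,
\begin{equation}\label{eq:rff}
\E\,\psi_{\rm F}(x)^{2k}=2^{-k}\binom{2k}{k},
\qquad
\operatorname{Var}\big[\psi_{\rm F}(x)\psi_{\rm F}(x')\big]=1+\tfrac12e^{-2r^2}-e^{-r^2}.
\end{equation}
Unbiasedness prescribes only the second moments of the random function $\psi$. The competitors of $\psi_{\rm F}$ are therefore all random fields with second-moment function $\kappa$.

\subsection{Related work}

\citet{sriperumbudur2015} found optimal uniform rates for the Fourier construction, and \citet{sutherland2015} computed the variance in \eqref{eq:rff}. The constant $b$ also governs the spectral norm bound of \citet{tropp2015}. These works analyze a given map.

A second line of work searches for better maps within a prescribed family. \citet{likhosherstov2022} optimize over parametrized exponential features. \citet{yu2016} and \citet{reid2025} keep the form of each feature and couple the frequencies. \citet{sernau2024} compares arbitrary representations, but for the error averaged over a data distribution, after importance sampling adapted to that distribution. We are not aware of earlier work that determines the least uniform bound, or the least variance at a given distance, over all real features for the RBF kernel.

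The closest results come from the problem of deciding which functions are covariances of two-valued processes \citep{mcmillan1955}. If $\psi=\pm1$, then $1-\kappa$ obeys the triangle inequality, and this excludes the Gaussian covariance \citep{matheron1989}. In our terms, $b=1$ is impossible. For general $n\times n$ correlation matrices, the lower bound of \citet{alon2006} on the Grothendieck constant of the complete graph shows that $b=\Omega(\log n)$ can be necessary.

Our tools have classical sources. The Bernstein--Szeg\H{o} inequality $g^2+g'^2\le\sup g^2$ for real functions of exponential type one, and the interpolation formula behind it, are found in \citet{duffin1937} and \citet{boas1954}. Analogous gradient bounds for elliptic equations are due to \citet{li1980} and \citet{modica1985}, and \citet{caffarelli1994} showed that equality forces one-dimensional solutions. Our moment bound uses the Bochner formula and the semigroup calculus of \citet{bakry2014}. \citet{meckes2009} and \citet{ledoux2012} used related integrations by parts to compare eigenfunctions with a Gaussian variable.

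\subsection{Our main results and contributions}

\paragraph{Lower and upper bounds.}
Theorems~\ref{thm:lower} and~\ref{thm:upper} show that the optimal constant $b_d$ on $\R^d$ satisfies
\begin{equation}\label{eq:summary}
2-104\sqrt{\frac{\log d}{d}}\ \le\ b_d\ \le\ 2-\frac{3^{-d}}{4}.
\end{equation}
The limit $2$ persists if unbiasedness is required only on a ball of radius $\rho\gg d^{-1/2}$.

\paragraph{Uniqueness.}
By Theorem~\ref{thm:unique}, if $b\to2$, then around a typical point each feature is close in mean square to one cosine wave. On a randomly positioned data set, RFM-KRR then has the same limiting law as with random Fourier features.

\paragraph{Moments and variance.}
Theorem~\ref{thm:moment} shows that, as $d\to\infty$, no unbiased real feature improves on any of the quantities in \eqref{eq:rff}. Boundedness is not needed for this.

\paragraph{Contributions.}
First, we determine the best dimension-free value of $b$ in \eqref{eq:wang} for the RBF kernel, together with its optimizers. Second, we obtain exact optimality statements for random Fourier features against all real unbiased features. Third, the proofs explain where the number $2$ comes from. In high dimension the spectrum of the RBF kernel concentrates near a sphere. After rescaling that sphere to radius one, every unbiased feature has $\E\psi^2=\E\|\nabla\psi\|^2=1$, while a bounded feature nearly satisfies $\psi^2+\|\nabla\psi\|^2\le b$.

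\section{Notation and Preliminaries}\label{sec:notation}

We write $\|\cdot\|$ for the Euclidean norm of a vector, matrix, or tensor, and $\|Z\|_{L^p}=(\E\|Z\|^p)^{1/p}$ for a random $Z$. The symbol $\Rightarrow$ denotes convergence in law. All limits are taken as $d\to\infty$ unless stated otherwise.

\subsection{Random feature mapping (RFM)}

A feature map is a jointly measurable real function $\psi(x;v)$, where $v$ is drawn from an arbitrary probability space. We often omit $v$. Given independent copies $v_1,\dots,v_s$, put $\tilde\kappa(x,x')=\frac1s\sum_l\psi(x;v_l)\psi(x';v_l)$. KRR predicts
\[
f_\lambda(x')=\big[\kappa(x',x_1),\dots,\kappa(x',x_n)\big]\,(K+n\lambda I_n)^{-1}y,
\]
and $\tilde f_\lambda(x')$ is the same expression with $\tilde\kappa$ in place of $\kappa$ throughout.

\subsection{Rescaling and the Ornstein--Uhlenbeck semigroup}\label{sec:rescale}

The theorems are stated for bandwidth one, which loses no generality. \emph{In Sections~\ref{sec:lower}, \ref{sec:unique}, and~\ref{sec:moment} we multiply all inputs by $\sqrt d$.} The kernel becomes
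\[
\kappa(x,x')=e^{-\|x-x'\|^2/(2d)}=\E\,e^{\ii\omega^T(x-x')},\qquad\omega\sim\NM(0,I_d/d),
\]
and every unbiased map satisfies
\begin{equation}\label{eq:cont}
\E_v\big(\psi(x)-\psi(x')\big)^2\le\|x-x'\|^2/d .
\end{equation}
A standard Gaussian input becomes $x\sim\NM(0,dI_d)$. With an independent $\xi\sim\NM(0,I_d)$, define
\[
x_t=e^{-t/d}x+\sqrt{d(1-e^{-2t/d})}\;\xi,\qquad
P_tF(x)=\E_\xi F(x_t),\qquad
L=\Delta-\tfrac1d\,x^T\nabla .
\]
These operators act on $x$ only. The semigroup $P_t=e^{tL}$ is self-adjoint on $L^2$ and contracts every $L^p$. We use three standard facts \citep{bakry2014}:
\begin{align}
\E[W\,LF]&=-\E[\nabla W^T\nabla F],\label{eq:ibp}\\
\tfrac12L\|\nabla F\|^2&=\|\nabla^2F\|^2+\nabla F^T\nabla LF+\tfrac1d\|\nabla F\|^2,\label{eq:bochner}\\
\|\nabla P_1W\|^2&\le\frac{P_1(W^2)}{d(e^{2/d}-1)}\le P_1(W^2).\label{eq:grad}
\end{align}
Finally, $u=\xi/\|\xi\|$ is uniform on the unit sphere, and
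\begin{equation}\label{eq:sphere}
\E\|\xi-\sqrt d\,u\|^2\le\E(\|\xi\|^2-d)^2/d=2 .
\end{equation}

\section{Main results}\label{sec:main}

In this section $\kappa(x,x')=\exp(-\|x-x'\|^2/2)$. The following is the hypothesis of \citet{wang2019}, imposed on a set $\mathcal D\subseteq\R^d$.

\begin{assumption}\label{ass}
For all $x,x'\in\mathcal D$: (a) $\E_v[\psi(x;v)\psi(x';v)]=\kappa(x,x')$, and (b) $\psi(x;v)^2\le b$ almost surely.
\end{assumption}

\subsection{Lower and upper bounds}

\begin{theorem}\label{thm:lower}
Let $d\ge2$, and let Assumption~\ref{ass} hold on a ball of radius $\rho\in(0,\infty]$ in $\R^d$. Then
\[
b\ \ge\ 2-\frac{104}{\sqrt Y},\qquad\text{where }\ Y=\min\Big\{\rho\sqrt d,\ \frac{d}{\log d}\Big\}.
\]
\end{theorem}

\begin{theorem}\label{thm:upper}
For every $d\ge1$, some feature map satisfies Assumption~\ref{ass} on $\R^d$ with $b\le2-3^{-d}/4$.
\end{theorem}

\begin{remark}
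Theorem~\ref{thm:lower} also covers dependent features. If $\frac1s\sum_l\psi_l(x)\psi_l(x')$ is unbiased and every $\psi_l^2\le b$, then $\psi_l$ with a uniformly random index $l$ satisfies Assumption~\ref{ass}.
\end{remark}

\begin{remark}
The two theorems determine $\lim b_d$, but not the rate at which $2-b_d$ vanishes. We have not optimized the constant $104$, and the lower bound is numerically informative only for very large $d$.
\end{remark}

\subsection{Uniqueness}

In the remaining statements, $x\sim\NM(0,I_d)$, the vector $u$ is uniform on the unit sphere, and $x,u,v$ are independent.

\begin{theorem}\label{thm:unique}
For each $d$, let $\psi_d$ satisfy Assumption~\ref{ass} on $\R^d$ with $b=2+o(1)$. There are a unit vector $\nu$ and a phase $\theta$, both functions of $(x,v)$, such that for every fixed $r\ge0$,
\[
\E\Big[\Big(\psi_d(x+ru;v)-\sqrt2\cos\big(r\sqrt d\,\nu^Tu-\theta\big)\Big)^2\Big]\to0 .
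\]
\end{theorem}

\begin{corollary}\label{cor:krr}
Let $\psi_d$ be as in Theorem~\ref{thm:unique}. Fix $s$, $\lambda>0$, a labeled training set in $\R^m$, and a test point in $\R^m$. Place these points in $\R^d$ by $z\mapsto x+Oz$, where $O$ is an independent, uniformly random $d\times m$ matrix with orthonormal columns. Then the RFM-KRR prediction built from $\psi_d$ converges in law to the one built from $\psi_{\rm F}$. The error $\E(\tilde f_\lambda-f_\lambda)^2$ converges to that of $\psi_{\rm F}$.
\end{corollary}

\subsection{Moments and variance}

\begin{theorem}\label{thm:moment}
For each $d$, let $\psi_d$ satisfy Assumption~\ref{ass}(a) on $\R^d$. For every integer $k\ge2$ and every $r\ge0$,
\begin{align}
\liminf_{d\to\infty}\ \E\,\psi_d(x;v)^{2k}&\ \ge\ 2^{-k}\binom{2k}{k},\label{eq:mom}\\
\liminf_{d\to\infty}\ \E_{x,u}\operatorname{Var}_v\big[\psi_d(x;v)\,\psi_d(x+ru;v)\big]&\ \ge\ 1+\tfrac12e^{-2r^2}-e^{-r^2}.\label{eq:var}
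\end{align}
By \eqref{eq:rff}, random Fourier features attain equality for all $k$ and $r$ at once.
\end{theorem}

\begin{remark}
The second-moment lemmas of \citet{wang2019} use $b$ only through the matrix inequality
\[
\big[\E\,\psi(x')^2\psi(x_i)\psi(x_j)\big]_{ij}\preceq b'K,
\]
which holds with $b'=b$. For $\psi_{\rm F}$ it holds with $b'=3/2$. Indeed, given $w$, any linear combination of the $\psi_{\rm F}(x_i)$ is a sinusoid in $\vartheta$, and $\E_\vartheta[4\cos^2\vartheta\cos^2(\vartheta+\phi)]=1+\frac12\cos2\phi$. Taking $x_1=x'$ and $k=2$ in \eqref{eq:mom} shows that $3/2$ is the best dimension-free value of $b'$ over all feature maps.
\end{remark}

\begin{remark}
For $s$ independent features, \eqref{eq:var} divided by $s$ bounds the variance of $\tilde\kappa$. Dependent features, such as sine--cosine pairs, can have smaller variance \citep{sutherland2015}. Also, we do not claim that $\psi_{\rm F}$ minimizes the left-hand side of \eqref{eq:wang} on each data set.
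\end{remark}

\section{Analysis of Lower Bound}\label{sec:lower}

We work in the rescaled coordinates. Section~\ref{sec:deriv} shows that unbiasedness controls $\psi$ along its own gradient line, even at complex arguments. Section~\ref{sec:entire} gives a Bernstein--Szeg\H{o} inequality with a remainder. Section~\ref{sec:lowerproof} combines the two.

\subsection{Analyzing the derivatives of a feature map}\label{sec:deriv}

Put $m_k=\E\|\omega\|^{2k}=\prod_{j=0}^{k-1}(1+2j/d)$.

\begin{lemma}\label{lem:deriv}
Let $\psi$ be unbiased on an open ball $\mathcal D$, possibly all of $\R^d$. After a modification on a null set for each $x$, the function $\psi(\cdot;v)$ extends to an entire function. There is a linear isometry $J$ from a closed subspace of $L^2(\omega)$ into $L^2(v)$ such that
\begin{equation}\label{eq:J}
\nabla^k\psi(x)=J\big[(\ii\omega)^{\otimes k}e^{\ii\omega^Tx}\big],\qquad
\E_v\|\nabla^k\psi(x)\|^2=m_k\qquad(x\in\mathcal D).
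\end{equation}
Fix $x\in\mathcal D$. Let $\nu=\nabla\psi(x)/\|\nabla\psi(x)\|$, or a fixed unit vector if the gradient vanishes, and let $g(z)=\psi(x+z\nu)$ for $z\in\mathbb C$. Then
\begin{equation}\label{eq:g}
\E\,g(0)^2=\E\,g'(0)^2=1,\qquad
\Big\|\sup_{|z|\le r}|g(z)|\Big\|_{L^2}\le e^{r+r^2/d}\quad(0\le r\le d/2).
\end{equation}
\end{lemma}

\begin{proof}
Center the ball at $0$. By unbiasedness, the assignment $e^{\ii\omega^Tx}\mapsto\psi(x)$ preserves inner products. It therefore extends to an isometry $J$ on the closed complex span. Taking difference quotients at $0$ shows that the span contains the entries of $(\ii\omega)^{\otimes k}$ and that $T_k=J[(\ii\omega)^{\otimes k}]$ is real. Applying $J$ to the exponential series gives
\[
\psi(x)=\sum_{k\ge0}\frac{\langle T_k,x^{\otimes k}\rangle}{k!}\quad\text{in }L^2(v).
\]
Since $\E\|T_k\|^2=m_k$ and $\sum_k\sqrt{m_k}\,r^k/k!<\infty$ for every $r$, the series is almost surely entire. Termwise differentiation gives \eqref{eq:J}.

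The identities in \eqref{eq:g} say that $m_0=m_1=1$. Although $\nu$ depends on $v$, we always have $|g^{(k)}(0)|\le\|\nabla^k\psi(x)\|$. By Minkowski's inequality and $\sqrt{1+2j/d}\le1+j/d$,
\[
\Big\|\sup_{|z|\le r}|g(z)|\Big\|_{L^2}
\le\sum_{k\ge0}\frac{r^k}{k!}\prod_{j<k}\Big(1+\frac jd\Big)
=\Big(1-\frac rd\Big)^{-d}\le e^{r+r^2/d}.\qedhere
\]
\end{proof}

We use this modification from now on. Under Assumption~\ref{ass}(b), continuity implies that almost surely $\psi^2\le b$ on the whole closure of $\mathcal D$.

\subsection{Analyzing bounded entire functions}\label{sec:entire}

For an integer $N\ge1$, let $\Gamma_N$ be the union of the boundaries of the two axis-parallel squares centered at $0$ with half-sides $N\pi$ and $(N+\frac12)\pi$. Part (ii) of the next lemma is classical. Part (i) keeps the remainder in its proof.

\begin{lemma}\label{lem:BS}
Let $h$ be entire and real on $\R$.

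(i) If $|h|\le1$ on $[-(N+\frac12)\pi,(N+\frac12)\pi]$, then
\[
\sqrt{h(0)^2+h'(0)^2}\ \le\ 1+\frac3{2\pi}\int_{\Gamma_N}\frac{|h(z)|\,e^{-|\Im z|}}{|z|^2}\,|dz| .
\]

(ii) If $|h(z)|\le e^{|\Im z|}$ on $\mathbb C$, then $h(0)^2+h'(0)^2\le1$. If moreover $(h(0),h'(0))=(\cos\theta,\sin\theta)$ with $\theta\in(0,\pi)$, then $h(z)=\cos(z-\theta)$.
\end{lemma}

\begin{proof}
Fix $\theta\in(0,\pi)$ and write $z=t+\ii\tau$, so that $|\sin(z-\theta)|^2=\sin^2(t-\theta)+\sinh^2\tau$. On the vertical sides of one of the two squares, $\sin^2(t-\theta)\ge\frac12$. On the whole boundary of that square,
\begin{equation}\label{eq:sin}
|\sin(z-\theta)|\ge e^{|\tau|}/3 .
\end{equation}
The residue theorem on that square gives
\begin{equation}\label{eq:interp}
h(0)\cos\theta+h'(0)\sin\theta
=\sum_{j}\frac{\sin^2\theta}{(\theta+j\pi)^2}\,(-1)^jh(\theta+j\pi)
-\frac{\sin^2\theta}{2\pi\ii}\oint\frac{h(z)\,dz}{z^2\sin(z-\theta)},
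\end{equation}
where the sum is over the nodes $\theta+j\pi$ inside the square. The weights $\sin^2\theta/(\theta+j\pi)^2$ sum to one over $j\in\mathbb Z$. Taking absolute values and then the supremum over $\theta$ proves (i).

Under the hypothesis of (ii), the integrals are $O(1/N)$, and letting $N\to\infty$ gives the inequality. In the equality case, \eqref{eq:interp} forces $h(\theta+j\pi)=(-1)^j$ for all $j$. These are extreme values of $h$ on $\R$, so $h'$ vanishes at the nodes. Hence $(h(z)-\cos(z-\theta))/\sin^2(z-\theta)$ is entire. By \eqref{eq:sin}, its modulus is at most $18e^{-|\tau|}$ on arbitrarily large squares. It is therefore constant, and the constant is zero.
\end{proof}

\subsection{Completing the proof of Theorem~\ref{thm:lower}}\label{sec:lowerproof}

Since $b\ge1$, we may assume $\sqrt Y>104$. Then $\log d>9$ and $Y\le d/2$. Take $g$ from Lemma~\ref{lem:deriv} at the center of the ball, whose rescaled radius is $\rho\sqrt d\ge Y$. The function
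\[
U(z)=\log\big\|g(z)/\sqrt b\big\|_{L^2}
\]
is subharmonic, being the logarithm of the norm of an analytic function with values in a Hilbert space. It satisfies $U\le0$ on $[-Y,Y]$, and $U(z)\le|z|+|z|^2/d$ for $|z|\le Y$.

\paragraph{Growth near the origin.}
Write $z=t+\ii\tau$. On the quarter disc $\{|z|<Y,\ t>0,\ \tau>0\}$ consider the bounded harmonic functions
\begin{align*}
H_1(z)&=\frac2{\pi d}\Im\Big(z^2\log\frac Yz\Big)
=\frac2{\pi d}\Big(2t\tau\log\frac Y{|z|}-(t^2-\tau^2)\arg z\Big),\\
H_2(z)&=\frac{6Y}\pi\arg\frac{Y^2+z^2}{Y^2-z^2}
=\frac{6Y}\pi\arctan\frac{4t\tau/Y^2}{1-|z|^4/Y^4}.
\end{align*}
On the real side both vanish. On the imaginary side $H_1=\tau^2/d$ and $H_2=0$. On the open arc $H_1\ge-Y$ and $H_2=3Y$, while $U\le2Y$. Thus $U\le\tau+H_1+H_2$ on the boundary, apart from the corners. The maximum principle for subharmonic functions that are bounded above allows finitely many exceptional boundary points, so the inequality holds inside.

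Now let $|z|\le2\sqrt Y$. Then $|z|\log(Y/|z|)\le\sqrt Y\log Y$, and so
\[
H_1\le\frac{\tau\sqrt Y}{d}\Big(\frac4\pi\log Y+2\Big)\le\frac{2\tau\sqrt Y\log d}{d}\le\frac{2\tau}{\sqrt Y},
\qquad
H_2\le\frac{8t\tau}Y\le\frac{16\tau}{\sqrt Y}.
\]
The other three quadrants are handled in the same way. With $\sigma=1+18/\sqrt Y$, we obtain
\begin{equation}\label{eq:type}
\big\|g(z)/\sqrt b\big\|_{L^2}\le e^{\sigma|\Im z|}\qquad(|z|\le2\sqrt Y).
\end{equation}

\paragraph{Completing the proof.}
Apply Lemma~\ref{lem:BS}(i), for each $v$, to $h(z)=g(z/\sigma)/\sqrt b$ with $N=\lceil\sqrt Y/\pi\rceil$. The set $\Gamma_N$ does not depend on $v$ and lies in $\{|z|\le2\sqrt Y\}$. By \eqref{eq:type} and Minkowski's inequality, a square of half-side $\ell\ge\sqrt Y$ contributes at most $\frac3{2\pi}\cdot\frac{8\ell}{\ell^2}\le4/\sqrt Y$ to the $L^2$ norm of the remainder. Together with \eqref{eq:g}, this gives
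\[
\frac1\sigma\sqrt{\frac2b}\ \le\ \Big(\E\big[h(0)^2+h'(0)^2\big]\Big)^{1/2}\ \le\ 1+\frac8{\sqrt Y}.
\]
Hence $b\ge2(1+18/\sqrt Y)^{-2}(1+8/\sqrt Y)^{-2}\ge2-104/\sqrt Y$. \qed

\section{Analysis of Upper Bound}\label{sec:upper}

We prove Theorem~\ref{thm:upper} in the original coordinates. The idea, familiar in electrical engineering, is to flatten the crests of a cosine with its third harmonic. The function
\[
h(t)=\tfrac98\cos t-\tfrac18\cos3t=\tfrac32\cos t-\tfrac12\cos^3t
\]
satisfies $|h|\le1$ and has mean square $\frac{41}{64}>\frac12$. Put $p=3^{-d}/2$ and $b=2/(1+\frac9{32}p)$. Let $\varphi$ be the density of $\NM(0,I_d)$, and define $q$ by
\begin{equation}\label{eq:mix}
\varphi(w)=bp\Big(\tfrac{81}{128}\,3^d\varphi(3w)+\tfrac1{128}\,\varphi(w)\Big)+\tfrac12\,b(1-p)\,q(w).
\end{equation}
Since $\varphi(3w)\le\varphi(w)$ and $bp\le3^{-d}$, we have $q\ge0$. The choice of $b$ gives $\int q=1$.

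Let $\vartheta$ be uniform on $[0,2\pi]$. With probability $p$, take $\psi(x)=\sqrt b\,h(w^Tx/3+\vartheta)$ with $w\sim\varphi$. Otherwise take $\psi(x)=\sqrt b\cos(w^Tx+\vartheta)$ with $w\sim q$. Then $\psi^2\le b$. Averaging over $\vartheta$ shows that $\E\psi(x)\psi(x')$ is the integral of $\cos(w^T(x-x'))$ against the right-hand side of \eqref{eq:mix}, which is $\kappa(x,x')$. Finally, $2-b\ge\frac{18}{67}3^{-d}\ge3^{-d}/4$. \qed

\section{Analysis of Uniqueness}\label{sec:unique}

We return to the rescaled coordinates and drop the subscript of $\psi_d$. Let $\nu$ and $g$ be as in Lemma~\ref{lem:deriv}, at the random point $x\sim\NM(0,dI_d)$. Since $g'(0)\ge0$, the vector $(g(0),g'(0))$ has a polar angle $\theta\in[0,\pi]$, which we set to $0$ at the origin. We first identify $g$, and then show that this one line determines $\psi$ in typical directions.

\subsection{Analyzing the gradient line}

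\begin{lemma}\label{lem:line}
Under the hypothesis of Theorem~\ref{thm:unique}, $g$ converges in law to $z\mapsto\sqrt2\cos(z-\Theta)$, where $\Theta$ is uniform on $[0,\pi]$. The topology is that of locally uniform convergence on $\mathbb C$.
\end{lemma}

\begin{proof}
By \eqref{eq:g} and Montel's theorem, the laws of $g$ are tight. Let $g_\infty$ be a subsequential limit. It is real and bounded by $\sqrt2$ on $\R$, and Fatou's lemma gives $\E\,g_\infty^{(k)}(0)^2\le\lim m_k=1$. Hence $\sum_kg_\infty^{(k)}(0)^2/(k+1)^2<\infty$ almost surely, so $g_\infty$ has exponential type at most one. An entire function of type at most one that is bounded by $M$ on $\R$ is bounded by $Me^{|\Im z|}$ on $\mathbb C$ \citep[Theorem~6.2.4]{boas1954}. Lemma~\ref{lem:BS}(ii) now gives
\begin{equation}\label{eq:limitBS}
g_\infty(0)^2+g_\infty'(0)^2\le2 .
\end{equation}

Let $S=\sup_{[0,1]}|g''|$, which is bounded in $L^2$ by \eqref{eq:g} and Cauchy's estimate. Taylor's formula with step $(1+S)^{-1/2}$ gives $|g'(0)|\le(2\sqrt b+\frac12)\sqrt{1+S}$. Thus $g(0)^2+g'(0)^2$ is uniformly integrable. Its mean is $2$, so \eqref{eq:limitBS} is almost surely an equality, and
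\begin{equation}\label{eq:energy}
\psi(x)^2+\|\nabla\psi(x)\|^2\to2\quad\text{in }L^1 .
\end{equation}

It remains to find the law of $Z=g_\infty(0)$. By \eqref{eq:J},
\[
\E(L\psi+\psi)^2=\E(1-\|\omega\|^2)^2+\E(x^T\omega)^2/d^2=3/d .
\]
Since $\psi$ is bounded, \eqref{eq:ibp} gives $\E\psi\to0$ and $\E\psi^{k+1}=k\,\E[\psi^{k-1}\|\nabla\psi\|^2]+o(1)$ for $k\ge1$. With \eqref{eq:energy}, we get $\E Z=0$ and $\E Z^{k+1}=\frac{2k}{k+1}\E Z^{k-1}$. These are the moments of $\sqrt2\cos\Theta$, and they determine the law of a bounded variable. In particular $g_\infty'(0)>0$ almost surely, so the equality case of Lemma~\ref{lem:BS}(ii) applies to $g_\infty/\sqrt2$.
\end{proof}

\subsection{Completing the proof of Theorem~\ref{thm:unique}}

Let $c_k$ be the $k$-th derivative of $\sqrt2\cos(z-\theta)$ at $z=0$. Lemma~\ref{lem:line} shows that $\E c_k^2\to1$ and that $g^{(k)}(0)-c_k\to0$ in probability. This difference is bounded in $L^2$, so it also tends to zero in $L^1$. Since $\langle\nabla^k\psi(x),\nu^{\otimes k}\rangle=g^{(k)}(0)$,
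\begin{equation}\label{eq:rankone}
\E\big\|\nabla^k\psi(x)-c_k\nu^{\otimes k}\big\|^2
=m_k-2\,\E[c_k\,g^{(k)}(0)]+\E c_k^2\to0 .
\end{equation}

Put $D(\zeta)=\psi(x+\zeta)-\sqrt2\cos(\nu^T\zeta-\theta)$. Parseval's identity for the Hermite expansion reads
\begin{equation}\label{eq:parseval}
\E_\xi D(r\xi)^2=\sum_{k\ge0}\frac{r^{2k}}{k!}\,\big\|\E_\xi(\nabla^kD)(r\xi)\big\|^2 .
\end{equation}
By \eqref{eq:J},
\[
\E_\xi(\nabla^kD)(r\xi)=J\big[(\ii\omega)^{\otimes k}e^{\ii\omega^Tx}e^{-r^2\|\omega\|^2/2}\big]-e^{-r^2/2}c_k\nu^{\otimes k}.
\]
As $\|\omega\|\to1$ in every $L^p$, the first term differs from $e^{-r^2/2}\nabla^k\psi(x)$ by $o(1)$ in $L^2$. By \eqref{eq:rankone}, the expectation of each term of \eqref{eq:parseval} tends to zero. That expectation is at most $r^{2k}(2m_k+4)/k!$, which is nonincreasing in $d$ and summable once $d>2r^2$. Dominated convergence gives
\begin{equation}\label{eq:gaussform}
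\E\big(\psi(x+r\xi)-\sqrt2\cos(r\nu^T\xi-\theta)\big)^2\to0 .
\end{equation}
Replacing $\xi$ by $\sqrt d\,u$ changes the first term by $o(1)$ in $L^2$, by \eqref{eq:cont} and \eqref{eq:sphere}. The same holds for the second term, since $\E(\nu^T(\xi-\sqrt d\,u))^2\le2/d$ by rotation invariance. \qed

\subsection{Proof of Corollary~\ref{cor:krr}}

The embedding preserves distances, so it does not change $f_\lambda$ or the law of the Fourier features. The prediction $\tilde f_\lambda$ is a continuous function of the $(n+1)\times s$ matrix of feature values, whose entries are uniformly bounded. It suffices to show that this matrix converges in law to the Fourier one.

Write $O=A(A^TA)^{-1/2}$, where $A$ is a $d\times m$ standard Gaussian matrix. For fixed $z$,
\[
\E\|\sqrt d\,Oz-Az\|^2\le\E\|(dI_m-A^TA)z\|^2/d=O(1).
\]
By \eqref{eq:cont}, we may evaluate the features at the points $x+Az$. Next fix $a>0$. The Kullback--Leibler divergence of the law of $x+a\xi$ from that of $x$ is at most $a^4/(4d)$. Hence we may instead use the points $x+a\xi+Az$. By \eqref{eq:gaussform} with $r^2=a^2+\|z\|^2$,
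\[
\psi(x+a\xi+Az;v_l)-\sqrt2\cos\big((A^T\nu_l)^Tz+a\,\xi^T\nu_l-\theta_l\big)\to0
\]
in probability, where $\nu_l$ and $\theta_l$ correspond to $(x,v_l)$.

Given $x$, the vectors $\nabla\psi(x;v_l)$ are independent with second-moment matrix $I_d/d$. Their pairwise inner products therefore have mean square $1/d$. By Lemma~\ref{lem:line}, their norms converge in law to a positive variable. Thus $\nu_1,\dots,\nu_s$ are asymptotically orthonormal. Conditionally on $x,v_1,\dots,v_s$, the vector $(A^T\nu_l,\xi^T\nu_l)_{l\le s}$ is centered Gaussian, and its covariance tends to the identity in probability.

Finally let $a\to\infty$. The law $\NM(-\theta_l,a^2)$ modulo $2\pi$ tends to the uniform law in total variation, uniformly in $\theta_l$. The limit thus has independent standard Gaussian frequencies and independent uniform phases. \qed

\section{Analysis of Moments and Variance}\label{sec:moment}

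We keep the rescaled coordinates and now assume only unbiasedness. Since $x_t-x\sim\NM(0,2d(1-e^{-t/d})I_d)$,
\[
\E[\psi\,P_t\psi]=\E\,\kappa(x,x_t)=\big(1+2(1-e^{-t/d})\big)^{-d/2}\to e^{-t}.
\]
Expanding the square and using self-adjointness gives
\begin{equation}\label{eq:eigen}
\|P_t\psi-e^{-t}\psi\|_{L^2}\to0\qquad\text{for every }t\ge0 .
\end{equation}
So every unbiased map is an approximate eigenfunction of $L$. Section~\ref{sec:smooth} strengthens the sense of this approximation, and Section~\ref{sec:eig} bounds the moments of such functions.

\subsection{Smoothing the feature map}\label{sec:smooth}

\begin{lemma}\label{lem:smooth}
Let $p\ge4$ be even. Suppose that, along a sequence of dimensions, $\psi(x)\Rightarrow Z$ with $\E Z^2=1$ and $\E Z^p<\infty$. Then there are functions $F(x;v)$, each bounded and smooth in $x$ with bounded derivatives, such that $F^p$ is uniformly integrable and, with $R=LF+F$,
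\[
\|F-\psi\|_{L^2}\to0,\qquad\|\nabla F\|_{L^p}=O(1),\qquad\|R\|_{L^p}+\|\nabla R\|_{L^p}\to0 .
\]
\end{lemma}

\begin{proof}
Let $V$ be $\psi$ clipped to $[-C_d,C_d]$, where $C_d\to\infty$ so slowly that $\E V^p\to\E Z^p$. Nonnegative variables that converge in law, with means converging to the finite mean of the limit, are uniformly integrable. This applies to $V^p$ and to $\psi^2$. In particular $\|V-\psi\|_{L^2}\to0$.

By \eqref{eq:eigen}, $D_t=P_tV-e^{-t}V$ tends to zero in $L^2$. We have $(P_tV)^p\le P_t(V^p)$, and conditional expectations preserve uniform integrability. Hence $\|D_t\|_{L^p}\to0$ for each $t$. Also $\|D_t\|_{L^p}\le2\|V\|_{L^p}=O(1)$ uniformly in $t$.

Fix a smooth $\eta$ with compact support in $(1,2)$ and $\int\eta(t)e^{-t}dt=1$. Put $F=\int\eta(t)P_tV\,dt$. As $V$ is bounded, $F$ and each of its derivatives are bounded. Moreover $F-V=\int\eta(t)D_t\,dt\to0$ in $L^p$, so $F^p$ is uniformly integrable and $\|F-\psi\|_{L^2}\to0$. Integrating by parts in $t$ and using $\int(\eta-\eta')e^{-t}dt=0$, we find
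\[
R=\int(\eta-\eta')(t)\,P_tV\,dt=P_1\int(\eta-\eta')(t)\,D_{t-1}\,dt .
\]
The last integral tends to zero in $L^p$, so \eqref{eq:grad} gives the claims on $R$. Applying \eqref{eq:grad} to $F=P_1\int\eta(t)P_{t-1}V\,dt$ bounds $\nabla F$.
\end{proof}

\subsection{Analyzing approximate eigenfunctions}\label{sec:eig}

\begin{lemma}\label{lem:eig}
In the setting of Lemma~\ref{lem:smooth} with $p=2k$,
\[
\E Z^{2k}\ge2^{-k}\binom{2k}{k}
\qquad\text{and}\qquad
(2k-1)\,\E\big[F^{2k-2}\|\nabla F\|^2\big]\to\E Z^{2k}.
\]
\end{lemma}

\begin{proof}
Put $G=\|\nabla F\|^2$ and $h=\nabla F^T(\nabla^2F)\nabla F/G$, with $h=0$ where $G=0$. Then
\begin{equation}\label{eq:h}
\nabla F^T\nabla G=2Gh,\qquad\|\nabla G\|^2\ge4Gh^2,\qquad\|\nabla^2F\|^2\ge h^2 .
\end{equation}
Writing $l=k-j$, define
\[
M_j=\E[F^{2l}G^j],\qquad N_j=-\E[F^{2l-1}G^jh],\qquad S_j=\E[F^{2l-2}G^jh^2],
\]
the first for $0\le j\le k$ and the other two for $0\le j\le k-1$. Since $(F+h)^2\ge0$,
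\begin{equation}\label{eq:amgm}
2N_j\le M_j+S_j .
\end{equation}

\paragraph{Two integrations by parts.}
Apply \eqref{eq:ibp} with $W=F^{2l-1}G^j$ and $LF=-F+R$. For $0\le j\le k-1$, this gives
\begin{equation}\label{eq:first}
(2l-1)M_{j+1}=M_j+2jN_j+o(1).
\end{equation}
Since $M_0\to\E Z^{2k}$, the case $j=0$ is the second claim.

By \eqref{eq:bochner} and \eqref{eq:h}, we have $\frac12LG\ge h^2-G+\nabla F^T\nabla R$. Let $1\le j\le k-1$, multiply by $W=F^{2l-2}G^j\ge0$, and take expectations. The right-hand side gives $S_j-M_{j+1}+o(1)$. By \eqref{eq:ibp} and \eqref{eq:h}, the left-hand side gives
\[
-\tfrac12\E[\nabla W^T\nabla G]\le(2l-2)N_{j+1}-2jS_j,
\]
where the term with $N_{j+1}$ is absent if $l=1$. Therefore
\begin{equation}\label{eq:second}
(2j+1)S_j\le M_{j+1}+(2l-2)N_{j+1}+o(1).
\end{equation}
Each error term in \eqref{eq:first} and \eqref{eq:second} is bounded by the mean of a product of $2k-1$ factors $|F|$ or $\|\nabla F\|$ and one factor $|R|$ or $\|\nabla R\|$. It is $o(1)$ by H\"older's inequality.

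\paragraph{Downward induction.}
We claim that $N_j\le M_j+o(1)$ for $j=k-1,\dots,1$. Use \eqref{eq:second}, then the claim for $j+1$ (not needed when $j=k-1$), and then \eqref{eq:first}:
\[
(2j+1)S_j\le(2l-1)M_{j+1}+o(1)=M_j+2jN_j+o(1).
\]
Substituting $S_j\ge2N_j-M_j$ from \eqref{eq:amgm} gives $(2j+2)N_j\le(2j+2)M_j+o(1)$, which is the claim. Now \eqref{eq:first} yields
\begin{equation}\label{eq:chain}
(2l-1)M_{j+1}\le(2j+1)M_j+o(1)\qquad(0\le j\le k-1).
\end{equation}

\paragraph{Comparison with a cosine.}
The numbers $\gamma_j=\E[\cos^{2l}\vartheta\,\sin^{2j}\vartheta]$ satisfy $(2l-1)\gamma_{j+1}=(2j+1)\gamma_j$ and $\sum_j\binom kj\gamma_j=1$. By \eqref{eq:chain}, $M_j\le(\gamma_j/\gamma_0)M_0+o(1)$ for every $j$. Also $\E F^2\to1$ and $\E G=\E F^2-\E[FR]\to1$. Jensen's inequality gives
\[
2^k-o(1)\le\E(F^2+G)^k=\sum_{j=0}^k\binom kjM_j\le\frac{M_0}{\gamma_0}+o(1).
\]
The first claim follows because $\gamma_0=4^{-k}\binom{2k}k$.
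\end{proof}

\subsection{Completing the proof of Theorem~\ref{thm:moment}}

\paragraph{Analysis of the moments.}
Suppose the lower limit in \eqref{eq:mom} is finite. Pass to a subsequence that attains it and along which $\psi(x)\Rightarrow Z$. Then $\psi^2$ is uniformly integrable, so $\E Z^2=1$. By Fatou's lemma, $\E Z^{2k}$ is at most the lower limit. Lemma~\ref{lem:eig} gives \eqref{eq:mom}.

\paragraph{Analysis of the variance.}
Put $t=r^2/2$, $x'=x+r\sqrt d\,u$, and $W=\psi(x)\psi(x')$. Since $\E_vW=e^{-t}$, we must show that
\[
B:=\liminf\E W^2\ \ge\ 1+\tfrac12e^{-4t}.
\]
Suppose $B<\infty$. Pass to a subsequence that attains $B$ and along which $(\psi(x),\psi(x'))\Rightarrow(Z,Z')$. Then $\E[Z^2Z'^2]\le B$.

We first check the hypotheses of Lemma~\ref{lem:smooth}. Couple $x'$ and $x_t$ through $u=\xi/\|\xi\|$. By \eqref{eq:sphere}, $\E\|x_t-x'\|^2=O(1)$, so \eqref{eq:cont} gives $\|\psi(x_t)-\psi(x')\|_{L^2}\to0$. Together with \eqref{eq:eigen}, this shows that
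\[
e^t\,\E[W\mid x,v]-\psi(x)^2\to0\quad\text{in }L^1 .
\]
The variables $e^t\,\E[W\mid x,v]$ thus converge in law to $Z^2$. They have mean one and are bounded in $L^2$. Hence $\E Z^2=1$ and $\mu:=\E Z^4<\infty$.

Take $F$ from Lemma~\ref{lem:smooth} with $p=4$, and put $Q=F^2-\E F^2$. By Lemma~\ref{lem:eig},
\[
\mu\ge\tfrac32,\qquad\E Q^2\to\mu-1,\qquad-\E[Q\,LQ]=4\,\E\big[F^2\|\nabla F\|^2\big]\to\tfrac43\mu .
\]
Jensen's inequality for the spectral measure of $Q$ with respect to $-L$ gives
\[
\E[Q\,P_tQ]\ \ge\ \E Q^2\cdot\exp\Big(t\,\frac{\E[Q\,LQ]}{\E Q^2}\Big).
\]
Finally, $(F(x),F(x_t))\Rightarrow(Z,Z')$, and $F(x)^2F(x_t)^2$ is uniformly integrable because $F^4$ is. Therefore
\[
B\ \ge\ \E[Z^2Z'^2]
=\lim\Big((\E F^2)^2+\E[Q\,P_tQ]\Big)
\ \ge\ 1+(\mu-1)\exp\Big(-\frac{4\mu t}{3(\mu-1)}\Big).
\]
Since $\mu\ge\frac32$, we have $\mu-1\ge\frac12$ and $\mu/(\mu-1)\le3$. The right-hand side is thus at least $1+\frac12e^{-4t}$. \qed

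\section{Conclusions}

We asked how small the constant $b$ can be for an unbiased feature map with $\psi^2\le b$. For the RBF kernel, the best dimension-free value is exactly $2$. The maps that attain it are locally cosine waves, and they give the same limiting RFM-KRR predictor as random Fourier features. Those features also have the smallest even moments and the smallest kernel variance of any real unbiased feature in the high-dimensional limit. In each fixed dimension a slightly smaller $b$ is possible. The true order of $2-b_d$, between the two sides of \eqref{eq:summary}, remains open.

\end{document}
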